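# Chattering at the boundary of gray regions in topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a tracking problem for the Poisson equation with controls in $\{0,1\}$, in dimension $d\ge2$, together with its convex relaxation. If the target $y^\dagger$ has a continuous Laplacian, the set where the relaxed solution takes intermediate values is open up to a null set. We prove that Fuller's phenomenon occurs at every boundary point of this gray region where $0<-\Delta y^\dagger<1$, without assuming any regularity of the free boundary. Near such a point the black phase has infinite perimeter, and the control switches infinitely often on almost every line entering the gray region. For $d=2$, there are discs arbitrarily close to the point in which the black and white phases together have infinitely many components. Such points exist for a nonempty open set of data, and they force every $\delta$-optimal control to have total variation at least $c\log(1/\delta)$. We also give analytic data for which the optimal design exists and has infinitely many components and infinite perimeter.

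*Keywords:* topology optimization, topological derivative, Fuller phenomenon, singular control, free boundary

*2020 MSC:* 49K20, 49N60, 49Q10, 35R35

## 1. Introduction

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary, and let $E:H^1_0(D)\to H^{-1}(D)$ be the negative Dirichlet Laplacian. Given $(y^\dagger,\nu)\in L^2(D)\times\mathbb R$, we consider the problem

$$\underset{u\in L^\infty(D,\{0,1\})}{\text{Minimize}}\quad j(u)=\frac12\int_D(y_u-y^\dagger)^2dx+\nu\int_Du\,dx, \tag{1}$$

where the state $y_u$ solves

$$Ey_u=u. \tag{2}$$

For $d=2$, Amstutz [2] wrote the optimality conditions as one equation involving $u$ and the topological derivative $g$, and solved a regularized version by a semismooth Newton method. His sufficient optimality condition, and his proof that the regularized solutions converge to an optimal design, require the set $[g=0]$ to be negligible. The unregularized Newton method of D. and G. Wachsmuth [18] requires $\nabla g\neq0$ on that set; see also [16].

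This paper describes what happens when $[g=0]$ is not negligible. The relaxed solution may then have a gray region, in addition to its black ($u=1$) and white ($u=0$) phases. One would expect three regions separated by reasonable interfaces, which an algorithm could locate. We show that this picture is wrong wherever the gray level stays away from $0$ and $1$.

The corresponding fact for ordinary differential equations is classical. In Fuller's problem [10] the control switches infinitely often before it reaches a singular arc. The junction theorems [11, 14] exclude a piecewise analytic, discontinuous junction with a singular arc of even order, and the phenomenon is stable [12, 19]. The related variational problem in one variable was solved in [3]. These results rest on an expansion at the junction time or on the analysis of a flow.

For partial differential equations, chattering examples are known with controls depending on time only [8, 20]. With a distributed control, the junction is an unknown closed set of unknown regularity, and the governing equation has order four and no comparison principle. To our knowledge no junction theorem is available in this setting. The known regularity results concern different problems: optimal sources for the compliance have bounded variation [5], the second order two-phase membrane problem has a rather regular free boundary [17], and the biharmonic obstacle problem [1] has one phase.

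Assume that $f=-\Delta y^\dagger$ is continuous in $D$, and let $U=[0<f<1]$. We prove the following.

- The gray set coincides, up to a null set, with an open set $G\subset U$. Problem (1)-(2) is solvable if and only if $G$ is empty (Corollary 9).
- Near every point of $\partial G\cap U$, the black and white phases have infinite perimeter, and they alternate infinitely often on almost every line entering $G$. For $d=2$, every neighborhood of the point contains a disc in which they have infinitely many components in total (Theorem 11). The same holds for stationary points of smooth semilinear problems under the strict Kelley condition (Remark 12).
- If $\partial G\cap U\ne\emptyset$, the designs obtained from the regularization of [2] have perimeter at least $c\log(1/\varepsilon)$. An analogous bound holds for every nearly optimal control (Theorem 13).
- The data for which $\partial G\cap U\neq\emptyset$ form a nonempty open set, for a topology that controls $\Delta y^\dagger$ locally uniformly (Theorem 14).
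- In an annulus there are analytic data for which (1)-(2) is solvable and the optimal design has infinitely many components and infinite perimeter (Theorem 15).

The key step is Lemma 6. If the black and white phases met only where $g$ vanishes to order four, then the positive part of $g$ would solve the equation by itself, and a mean value inequality forbids this. By compactness, a black-white interface then exists at a definite distance from the junction at half of all scales.

Section 2 gives the optimality conditions and Section 3 collects some tools. Junctions are analyzed in Section 4. Sections 5 and 6 treat approximate solutions and perturbations of the data, and Section 7 contains examples.

## 2. Optimality conditions

We write $|A|$ for the Lebesgue measure of $A$, $\|\cdot\|$ for the norm of $L^2(D)$, and $B_r(x)$ for an open ball. The total variation of $w$ in an open set $B$ is $|Dw|(B)\in[0,\infty]$, and $\operatorname{Per}(A,B)=|D\chi_A|(B)$. As in [2] we set

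$$g_u=\nu+E^{-1}(y_u-y^\dagger).$$

This is the $L^2$ gradient of $j$. At a characteristic function it gives the topological derivative.

**Proposition 1.** *The function $j$ has a unique minimizer $u^*$ in $L^\infty(D,[0,1])$. Problem (1)-(2) is solvable if and only if $u^*\in\{0,1\}$ a.e., and then $u^*$ is its solution. With $g=g_{u^*}$, the minimizer is characterized by*

$$u^*=0\ \text{ a.e. in }[g>0],\qquad u^*=1\ \text{ a.e. in }[g<0]. \tag{3}$$

*For every $v\in L^\infty(D,[0,1])$,*

$$j(v)-j(u^*)=\int_D|g|\,|v-u^*|\,dx+\frac12\|y_v-y_{u^*}\|^2. \tag{4}$$

*Finally, with $f=-\Delta y^\dagger$, we have in the sense of distributions*

$$\Delta^2g=u^*-f. \tag{5}$$

*Proof.* The operator $E^{-1}$ is injective and compact on $L^2(D)$. Hence $j$ is strictly convex and weakly continuous on $L^\infty(D,[0,1])$, a weakly compact subset of $L^2(D)$ in which characteristic functions are weakly dense. This gives the first two assertions. Condition (3) is the pointwise form of the variational inequality, and (4) follows by expanding the square. Applying $-\Delta$ to $-\Delta g=y_{u^*}-y^\dagger$ gives (5). □

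Let $U\subset D$ be an open set such that

$$f\text{ is continuous in }U\quad\text{and}\quad0<f<1\text{ in }U. \tag{6}$$

By (3) and (5), $\Delta^2g=-f$ in $U\cap[g>0]$ and $\Delta^2g=1-f$ in $U\cap[g<0]$. Only the following property will be used in the local analysis.

**Definition 2.** *Let $0<\lambda\le\Lambda$. A function $g$ is of class $\mathcal S(\lambda,\Lambda)$ in an open set if it belongs to $W^{4,p}_{loc}$ for all $p<\infty$ and*

$$\lambda\le-\operatorname{sign}(g)\,\Delta^2g\le\Lambda\quad\text{a.e. in }[g\ne0]. \tag{7}$$

*It is locally of class $\mathcal S$ in $U$ if this holds in each open set compactly contained in $U$, with constants depending on that set. We then define*

$$\Omega_0=U\cap[g>0],\qquad\Omega_1=U\cap[g<0],\qquad G=\operatorname{int}(U\cap[g=0]),$$

$$T=\{x\in U:\ \partial^\beta g(x)=0\text{ for all }|\beta|\le3\},\qquad J=T\setminus G.$$

*We call $\Omega_0$, $\Omega_1$ and $G$ the white, black and gray phases, and $J$ the junction set.*

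Under (6), the function $g_{u^*}$ is locally of class $\mathcal S$ in $U$. Functions of this class are $C^3$, so $J$ is closed in $U$ and $\partial G\cap U\subset J$. The class $\mathcal S(\lambda,\Lambda)$ is invariant under the scaling $g\mapsto r^{-4}g(x+r\,\cdot)$.

## 3. Preliminary material

### 3.1. Standard facts

**(F1)** If $w\in L^1(B)$ and $\Delta^2w\in L^\infty(B)$, then for $B'\Subset B$ and $p<\infty$,
$$\|w\|_{W^{4,p}(B')}\le C\big(\|w\|_{L^1(B)}+\|\Delta^2w\|_{L^\infty(B)}\big).$$

**(F2)** If $w\in W^{4,p}_{loc}$, its derivatives of order at most four vanish a.e. in $[w=0]$. In particular, (7) implies $|\Delta^2g|\le\Lambda$ a.e.

**(F3)** Let $w\in C(B)\cap W^{1,p}_{loc}(B)$, and let $V\subset B$ be open with $w=0$ on $\partial V\cap B$. Then $w\chi_V\in W^{1,p}_{loc}(B)$, with gradient $\chi_V\nabla w$. This is clear for the truncations $\operatorname{sign}(w)(|w|-s)_+$, which vanish near $\partial V\cap B$, and it follows for $w$ by letting $s\to0$.

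**(F4)** (Frostman's lemma [13, Theorem 8.8].) A Borel set of positive Hausdorff measure $\mathcal H^{d-1}$ contains the compact support of a nonzero finite measure $\mu$ such that $\mu(B_r(x))\le r^{d-1}$ for all balls.

### 3.2. Two properties of fourth order inequalities

The first lemma is a local form of the compact support property for higher order equations, which goes back to Bernis [4]. We include a proof by the usual energy method.

**Lemma 3.** *There is $c_0=c_0(d,\lambda,\Lambda)>0$ with the following property. If $g$ is of class $\mathcal S(\lambda,\Lambda)$ in $B_r(x)$ and $\int_{B_r(x)}|g|\le c_0r^{d+4}$, then $g=0$ in $B_{r/2}(x)$.*

*Proof.* We may take $x=0$, $r=1$ and $c_0\le1$. By (F1), $|g|+|\nabla g|\le C$ in $B_{3/4}$. Put $I(\rho)=\int_{B_\rho}|g|$.

Let $1/2\le\rho<R\le3/4$ and $s=R-\rho$. Choose a cutoff function $0\le\eta\le1$, equal to $1$ in $B_\rho$ and supported in $B'=B_{\rho+s/2}$, with $|\nabla^k\eta|\le Cs^{-k}$ for $k=1,2$. By (7) and Young's inequality,

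$$\lambda I(\rho)\le-\int\Delta(\eta^4g)\,\Delta g\le-\frac12\int\eta^4(\Delta g)^2+\frac C{s^2}\int\eta^2|\nabla g|^2+\frac C{s^4}\int_{B'}g^2 .$$

Since $\int\eta^2|\nabla g|^2=-\int\eta^2g\Delta g+\frac12\int g^2\Delta(\eta^2)$, a second use of Young's inequality gives

$$I(\rho)\le Cs^{-4}\int_{B'}g^2\le Cs^{-4}\,M\,I(R),\qquad M=\max_{\overline{B'}}|g|.$$

The Lipschitz bound shows that $|g|\ge M/2$ on a ball of radius $csM$ contained in $B_R$. Hence $M\le Cs^{-1}I(R)^\theta$, with $\theta=1/(d+1)$. The numbers $I_k=I(1/2+2^{-k-2})$ therefore satisfy

$$I_{k+1}\le C\,32^kI_k^{1+\theta}.$$

If $I_0$ is small enough, induction gives $I_k\le32^{-k/\theta}I_0$. Thus $I(1/2)=0$. □

A function of class $\mathcal S$ does not vanish identically near a junction point. Consequently there is $c_1=c_1(d,\lambda,\Lambda)>0$ such that

$$M(x,r):=\sup_{B_r(x)}|g|\ge c_1r^4 \tag{8}$$

whenever $x\in J$ and $g$ is of class $\mathcal S(\lambda,\Lambda)$ in $B_r(x)$.

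The second lemma is a consequence of the classical mean value inequalities.

**Lemma 4.** *Let $w\in W^{4,p}_{loc}(B_R(0))$ with $p>d$. If $w\ge0$, $\Delta^2w\le0$ and $w(0)=\Delta w(0)=0$, then $w\equiv0$.*

*Proof.* The function $\Delta w$ is continuous and superharmonic, and it vanishes at $0$. Hence $\int_{B_r(0)}\Delta w\le0$ for all $r<R$. By the divergence theorem, the mean of $w$ over $\partial B_r(0)$ is nonincreasing in $r$. It is therefore at most $w(0)=0$. As $w\ge0$, the conclusion follows. □

### 3.3. Accessible points in the plane

A point $x\notin V$ is *accessible* from an open set $V$ if there is a continuous path $\gamma$ with $\gamma([0,1))\subset V$ and $\gamma(1)=x$. The second part of the next lemma is a variant of Moore's theorem on triods [15].

**Lemma 5.**

1. *Let $V$ be open and $x\in\partial V$. If $V\cap B_{r_n}(x)$ has finitely many components for a sequence $r_n\downarrow0$, then $x$ is accessible from $V$.*
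2. *Given three disjoint open subsets of $\mathbb R^2$, at most countably many points are accessible from all three.*

*Proof.* 1. Some component $V_1$ of $V\cap B_{r_1}(x)$ has $x$ in its closure. The set $V_1\cap B_{r_2}(x)$ is a finite union of components of $V\cap B_{r_2}(x)$, and one of them, $V_2$, has $x$ in its closure. Continuing, we obtain $V_1\supset V_2\supset\cdots$. Pick $x_n\in V_n$ and join $x_n$ to $x_{n+1}$ within $V_n$. The concatenated path tends to $x$.

2. Each of the three sets has countably many components. It suffices to show that three distinct points $x_1,x_2,x_3$ cannot all be accessible from three disjoint connected open sets $A_1,A_2,A_3$.

Suppose they are. Recall that the image of a path contains a simple arc with the same endpoints. For each $i$, take a simple arc from $x_1$ to $x_2$ with interior in $A_i$. Take another one from $x_3$, through $A_i$, to an interior point of the first, and stop it when it first meets the first arc. We obtain a point $a_i\in A_i$ joined to $x_1,x_2,x_3$ by three arcs that meet only at $a_i$. The nine arcs embed the complete bipartite graph $K_{3,3}$ in the plane, which is impossible. □

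## 4. Analysis of the junction set

In this section $g$ is any function that is locally of class $\mathcal S$ in an open set $U$, except where we return to the control problem explicitly.

### 4.1. Switching balls

Let $x\in J$. We call a ball $B\subset B_{2r}(x)$ a *$\kappa$-switching ball of scale $r$ at $x$* if $\operatorname{dist}(B,T)\ge\kappa r$ and $B$ contains two balls $B^0,B^1$ of radius $\kappa r$ with

$$g\ge\kappa r^4\ \text{ in }B^0,\qquad g\le-\kappa r^4\ \text{ in }B^1. \tag{9}$$

**Lemma 6.** *For every $K\ge1$ there is $\kappa=\kappa(d,\lambda,\Lambda,K)>0$ with the following property. If $g$ is of class $\mathcal S(\lambda,\Lambda)$ in $B_{4r}(x)$, $x\in J$ and $M(x,4r)\le KM(x,r)$, then there is a $\kappa$-switching ball of scale $r$ at $x$.*

*Proof.* By scaling we take $x=0$ and $r=1$. Suppose that $g_n$ satisfies the assumptions and has no $(1/n)$-switching ball. We proceed in three steps.

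1. By (8), $M_n=\sup_{B_1}|g_n|\ge c_1$. The functions $w_n=g_n/M_n$ satisfy $|w_n|\le K$ and $|\Delta^2w_n|\le\Lambda/c_1$ in $B_4$. By (F1), a subsequence converges to some $w$ in $C^3_{loc}(B_4)$ and weakly in $W^{4,p}_{loc}(B_4)$ for all $p<\infty$.

   We have $\sup_{B_1}|w|=1$. The origin belongs to the set $T_w$ where all derivatives of $w$ of order at most three vanish. The inequality $w_n\Delta^2w_n\le0$ passes to the limit. Together with (F2), it yields
   $$\Delta^2w\le0\ \text{ a.e. in }[w\ge0],\qquad\Delta^2w\ge0\ \text{ a.e. in }[w\le0]. \tag{10}$$

2. We claim that there is $z\in B_2\setminus T_w$ such that $w$ takes both signs in every neighborhood of $z$.

   Assume the contrary. Let $V_+$ and $V_-$ be the sets of points of $B_2\setminus T_w$ near which $w\ge0$ and $w\le0$, respectively. They are open and cover $B_2\setminus T_w$. They are disjoint, because $w$ cannot vanish identically near a point outside $T_w$. Hence $\partial V_+\cap B_2\subset T_w$, and the positive part of $w$ in $B_2$ is $w_+=w\chi_{V_+}$.

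   Apply (F3) successively to the derivatives of $w$ of order $0,1,2,3$, all of which vanish on $T_w$. We obtain $w_+\in W^{4,p}_{loc}(B_2)$ and
   $$\partial^\beta w_+=\chi_{V_+}\partial^\beta w\qquad\text{for }|\beta|\le4.$$
   For $|\beta|\le3$ the right-hand side is continuous and vanishes at $0$. Thus $w_+(0)=\Delta w_+(0)=0$, and $\Delta^2w_+\le0$ by (10). Lemma 4 gives $w_+\equiv0$ in $B_2$. The same argument applies to $-w$. So $w\equiv0$ in $B_2$, contradicting $\sup_{B_1}|w|=1$.

3. Choose $\rho>0$ with $\overline{B_{2\rho}(z)}\subset B_2\setminus T_w$. The ball $B=B_\rho(z)$ contains two balls on which $w\ge2a$ and $w\le-2a$, respectively, for some $a>0$. For large $n$, we have $g_n\ge ac_1$ on the first and $g_n\le-ac_1$ on the second. By the $C^3$ convergence, $B_{2\rho}(z)$ does not meet the set $T$ of $g_n$. Hence $B$ is a $\kappa$-switching ball for $g_n$, with $\kappa>0$ independent of $n$. This contradicts the choice of $g_n$. □

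**Lemma 7.** *Let $Z\subset J$ be compact, let $0<r_0<\operatorname{dist}(Z,\partial U)$, and put $r_k=4^{-k}r_0$. There are $\kappa>0$ and closed sets $Z_k\subset Z$, $k\ge1$, such that:*

1. *at each $x\in Z_k$ there is a $\kappa$-switching ball of scale $r_k$;*
2. *for every $n$, each $x\in Z$ belongs to at least $n/2$ of the sets $Z_1,\dots,Z_n$.*

*Proof.* In the $r_0$-neighborhood of $Z$, the function $g$ is bounded and of class $\mathcal S(\lambda,\Lambda)$ for some $\lambda,\Lambda$. By (8), there is $A\ge1$ such that for all $x\in Z$ and $n\ge1$,

$$\prod_{k=1}^n\frac{M(x,r_{k-1})}{M(x,r_k)}=\frac{M(x,r_0)}{M(x,r_n)}\le A\,256^n\le(256A)^n.$$

Every factor is at least $1$, so at most $n/2$ factors exceed $K=(256A)^2$. Set $Z_k=\{x\in Z:\ M(x,r_{k-1})\le KM(x,r_k)\}$ and apply Lemma 6. □

Taking $Z=\{x\}$, we find that both phases have positive upper density at every junction point:

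$$\limsup_{r\to0}\frac{|\Omega_i\cap B_r(x)|}{|B_r(x)|}>0\qquad\text{for all }x\in J\text{ and }i=0,1. \tag{11}$$

### 4.2. The gray region

**Theorem 8.** *If $g$ is locally of class $\mathcal S$ in $U$, then $|J|=0$, and $U\cap[g=0]$ differs from $G$ by a null set.*

*Proof.* By (11), no point of $J$ is a Lebesgue density point of $J$. Hence $|J|=0$. At a zero of $g$ outside $T$, some derivative $\partial^\beta g$ with $|\beta|\le2$ vanishes and has a nonzero gradient. These zeros are therefore covered by countably many $C^1$ hypersurfaces. □

**Corollary 9.** *Assume that $f=-\Delta y^\dagger$ is continuous in $D$, and take $U=[0<f<1]$ and $g=g_{u^*}$. Then $[0<u^*<1]$ coincides with the open set $G$ up to a null set. In $G$ we have $u^*=f$ and $y_{u^*}=y^\dagger$. Problem (1)-(2) is solvable if and only if $G=\emptyset$.*

*Proof.* By (5), (F1) and (F2), $u^*=f$ a.e. in $[g=0]$. In view of (3), the set $[0<u^*<1]$ equals $U\cap[g=0]$ up to a null set. In $G$ we have $y_{u^*}-y^\dagger=-\Delta g=0$. It remains to apply Theorem 8 and Proposition 1. □

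### 4.3. The junction theorem

We first add up the contributions of the switching balls. We denote by $w_B$ the mean of $w$ over $B$.

**Lemma 10.** *Let $B_*\subset U$ be a ball with $\mathcal H^{d-1}(J\cap B_*)>0$. There are $c,\kappa,r_0>0$ and finite families $\mathcal B_k$ of $\kappa$-switching balls of scale $r_k=4^{-k}r_0$, all contained in $B_*$, with the following property. If $w\in L^1(B_*)$ satisfies*

$$|w_{B^1}-w_{B^0}|\ge\tfrac12\qquad\text{for all }B\in\mathcal B_1\cup\dots\cup\mathcal B_n, \tag{12}$$

*then $|Dw|(B_*)\ge cn$.*

*Proof.* Apply (F4) to $J\cap B_*$. Then apply Lemma 7 to $Z=\operatorname{supp}\mu$, with $r_0<\operatorname{dist}(Z,\partial B_*)$.

In $Z_k$, choose a maximal set of points at mutual distances at least $4r_k$, and let $N_k$ be its cardinality. The balls of radius $4r_k$ centered at these points cover $Z_k$, so $N_k(4r_k)^{d-1}\ge\mu(Z_k)$. By Lemma 7,

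$$\sum_{k=1}^nN_kr_k^{d-1}\ge4^{1-d}\sum_{k=1}^n\mu(Z_k)\ge4^{1-d}\,\frac n2\,\mu(Z). \tag{13}$$

Let $\mathcal B_k$ contain one switching ball at each chosen point. The balls of $\mathcal B_k$ are disjoint, and their points $z$ satisfy $\kappa r_k\le\operatorname{dist}(z,T)\le2r_k$. Hence each point lies in at most $C(\kappa)$ balls of $\bigcup_k\mathcal B_k$.

For $B\in\mathcal B_k$ with $k\le n$, assumption (12) and the Poincaré inequality give

$$\tfrac12|B^0|\le\int_B|w-w_B|\le Cr_k\,|Dw|(B).$$

Thus $|Dw|(B)\ge cr_k^{d-1}$. We sum over all these balls, and use the bounded overlap and (13). □

**Theorem 11.** *Let $g$ be locally of class $\mathcal S$ in $U$; for instance, let $g=g_{u^*}$ with $U$ satisfying (6).*

1. *Fix a unit vector $e$. On almost every line parallel to $e$, each point of $J$ is a limit of white points of the line and a limit of black points of the line. In particular, if such a line enters $G$ at a point $x\in U$, then $g$ changes sign infinitely often on it in every neighborhood of $x$.*
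2. *If $B_*\subset U$ is a ball with $\mathcal H^{d-1}(J\cap B_*)>0$, then*
$$\operatorname{Per}(\Omega_0,B_*)=\operatorname{Per}(\Omega_1,B_*)=\infty.$$
*This applies to every ball $B_*\subset U$ that meets $\partial G$.*
3. *Let $d=2$. For all but countably many points $x\in\partial G\cap U$ that are accessible from $G$, the set $(\Omega_0\cup\Omega_1)\cap B_r(x)$ has infinitely many components for all sufficiently small $r$. Every ball $B_*\subset U$ that meets $\partial G$ contains uncountably many points with this property.*

*Proof.* Let $B_*\subset U$ be a ball that meets $\partial G$. It contains a ball in $G$ and, by (11), a ball in $\Omega_1$. Join the two by parallel segments. On each segment, the first point outside $G$ lies in $\partial G$ and is accessible from $G$. The orthogonal projection of these points along the segments contains a $(d-1)$-dimensional ball. Consequently

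$$\mathcal H^{d-1}(J\cap B_*)>0,\quad\text{and }B_*\text{ contains uncountably many points accessible from }G. \tag{14}$$

1. Let $\pi$ be the orthogonal projection along $e$. For a compact set $Z\subset J$, a number $0<\delta<\operatorname{dist}(Z,\partial U)$ and $t\in\mathbb R$, consider the compact set
$$A=\{x\in Z:\ |x\cdot e-t|\le\delta/4,\ \ g(x+se)\ge0\text{ for all }|s|\le\delta\}.$$
Countably many such sets cover the points of $J$ that are not limits of black points on their line. It suffices to show that $\pi A$ has zero $(d-1)$-dimensional measure.

   Otherwise there is $x\in A$ such that $\pi x$ is a density point of $\pi A$. If $z\in B_{\delta/2}(x)$ and $\pi z=\pi a$ for some $a\in A$, then $|z-a|\le\delta$, so $g(z)\ge0$. Hence $\Omega_1$ has density zero at $x$, contrary to (11). The argument for white points is the same.

   At an entry point into $G$, the function $g$ vanishes on one side. Both signs must therefore accumulate on the other side.

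2. The functions $\chi_{\Omega_0}$ and $\chi_{\Omega_1}$ satisfy (12) for every $n$. We apply Lemma 10, and then (14).

3. Let $x\in\partial G\cap U$ be accessible from $G$. Suppose that $(\Omega_0\cup\Omega_1)\cap B_r(x)$ has finitely many components for arbitrarily small $r$. By (11), $x\in\partial\Omega_0\cap\partial\Omega_1$. By the first part of Lemma 5, $x$ is accessible from $\Omega_0$ and from $\Omega_1$. By the second part, there are at most countably many such $x$. The last assertion follows from (14). □

**Remark 12.** Neither linearity nor global optimality is needed. Consider the cost $\int_D(L(x,y)+\nu u)\,dx$ and the state equation $-\Delta y+b(x,y)=u$, with $b,L\in C^3(D\times\mathbb R)$ and $0\le u\le1$. Let $(u,y,p)$ be a locally bounded solution of the first order system. This means that the state equation holds, that $-\Delta p+b_yp=L_y$, and that $u$ and $g=p+\nu$ satisfy (3).

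Then $y,p\in W^{2,q}_{loc}$ for all $q<\infty$, and $\Delta g=Q(x,y,p)$, where $Q=b_yp-L_y$ is of class $C^2$. By the chain rule, $\Delta^2g$ equals $Q_y\Delta y$ plus a continuous function. Since $\Delta y=b-u$, we obtain

$$\Delta^2g=k\,(u-\tilde f)\quad\text{in }[k>0],\qquad k=L_{yy}-b_{yy}\,p,$$

with $k$ and $\tilde f$ continuous. The inequality $k>0$ is the strict Kelley condition, and $\tilde f$ is the value of the control in the gray region. Thus $g$ is locally of class $\mathcal S$ in $U=[k>0]\cap[0<\tilde f<1]$, and Theorems 8 and 11 apply there.

## 5. Regularized and nearly optimal solutions

The Newton method of [2] computes, for $\varepsilon>0$, a solution $u^\varepsilon$ of

$$u^\varepsilon\sqrt{\varepsilon^2+g_{u^\varepsilon}^2}+\min(0,g_{u^\varepsilon})=0, \tag{15}$$

from which a design is obtained as the level set $[u^\varepsilon>1/2]$. The next result shows that chattering is visible in these designs. It also applies to any other minimizing sequence, even if intermediate values are allowed. For ordinary differential equations, the approximation of chattering controls by controls of bounded variation is studied in [6].

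**Theorem 13.** *Let $U$ satisfy (6), let $g=g_{u^*}$, and let $B_*\subset U$ be a ball with $\mathcal H^{d-1}(J\cap B_*)>0$, for instance a ball that meets $\partial G$. There are $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$, every $v\in L^\infty(D,[0,1])$ with $j(v)\le j(u^*)+\delta$ satisfies*

$$|Dv|(B_*)\ge c\log\frac1\delta,\qquad\operatorname{Per}([v>1/2],B_*)\ge c\log\frac1\delta. \tag{16}$$

*In particular $|Du^*|(B_*)=\infty$. For small $\varepsilon$, every solution of (15) satisfies (16) with $\delta=\varepsilon|D|$.*

*Proof.* Take the families $\mathcal B_k$ of Lemma 10, and let $\omega_d$ be the volume of the unit ball. Let $n$ be the largest integer such that

$$\delta\le\tfrac18\,\omega_d\,\kappa^{d+1}r_n^{d+4}.$$

For small $\delta$ we have $n\ge c\log(1/\delta)$.

Let $B\in\mathcal B_k$ with $k\le n$. By (4) and (9), the mean of $|v-u^*|$ over each of $B^0$ and $B^1$ is at most $1/8$. By (3), it follows that $v_{B^0}\le1/8$ and $v_{B^1}\ge7/8$. By Markov's inequality, the corresponding means of $\chi_{[v>1/2]}$ are at most $1/4$ and at least $3/4$. Both functions satisfy (12), which proves (16).

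Now let $u^\varepsilon$ solve (15), and write $g^\varepsilon=g_{u^\varepsilon}$. Then $u^\varepsilon=0$ in $[g^\varepsilon\ge0]$, and $u^\varepsilon=|g^\varepsilon|/\sqrt{\varepsilon^2+(g^\varepsilon)^2}$ elsewhere. By convexity,

$$j(u^\varepsilon)-j(u^*)\le\int_Dg^\varepsilon(u^\varepsilon-u^*)\,dx\le\int_{[g^\varepsilon<0]}|g^\varepsilon|(1-u^\varepsilon)\,dx\le\varepsilon|D|.\qquad\square$$

## 6. Dependence on the data

Let $\mathcal Y$ be the space of targets $y^\dagger\in L^2(D)$ whose Laplacian is continuous in $D$. We endow it with convergence in $L^2(D)$ together with locally uniform convergence of the Laplacians. For data in $\mathcal Y\times\mathbb R$ we take $U=[0<f<1]$ and $g=g_{u^*}$.

The bang-bang property is known to be generic under rough linear perturbations of the cost [9]. In the topology of $\mathcal Y$ it can fail in a stable way.

**Theorem 14.**

1. *The data for which (1)-(2) has no solution form an open subset of $\mathcal Y\times\mathbb R$.*
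2. *The data for which $\partial G\cap U\neq\emptyset$ also form an open subset.*
3. *For $0<\lambda\le1/2$ there is $\delta=\delta(D,\lambda)>0$ such that $\partial G\cap U\ne\emptyset$ whenever $y^\dagger\in\mathcal Y$ and*
$$\lambda\le f\le1-\lambda\ \text{ in }D,\qquad\|y^\dagger-E^{-1}f\|\le\delta,\qquad0<|\nu|\le\delta.$$

*Proof.* Let $y_1,y_2$ be the optimal relaxed states for two sets of data. Adding the two variational inequalities gives

$$\|y_1-y_2\|^2\le\|y_1^\dagger-y_2^\dagger\|\,\|y_1-y_2\|+|\nu_1-\nu_2|\,|D|.$$

Hence $g$ depends continuously on the data, with values in $L^2(D)$.

1. By Corollary 9, nonexistence means that $g$ vanishes in a ball $B\Subset U$. For nearby data, $B$ is still contained in $U$, and $g$ is of class $\mathcal S(\lambda,1)$ in $B$ with a fixed $\lambda$. Moreover $\int_B|g|$ is small. By Lemma 3, $G$ remains nonempty.

2. Take a ball $B_*\Subset U$ that meets $\partial G$. It contains a gray ball, and $g\not\equiv0$ in $B_*$. For nearby data both properties persist, the first one by the argument just given. Since $B_*$ is connected, it still meets $\partial G$.

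3. Here $U=D$, and $g$ is of class $\mathcal S(\lambda,1)$. From $j(u^*)\le j(f)$ we obtain
$$\|y_{u^*}-y^\dagger\|^2\le\delta^2+2\delta|D|.$$
Hence $\|g\|\le C\sqrt\delta$ for $\delta\le1$. Lemma 3, applied in a fixed ball, gives $G\ne\emptyset$ when $\delta$ is small. On the other hand $g-\nu\in H^1_0(D)$ and $\nu\ne0$, so $G\neq D$. As $D$ is connected, $\partial G\cap D\ne\emptyset$. □

In particular, on every domain, the target $y^\dagger=E^{-1}(1/2)$ with a small $\nu\neq0$ produces all the phenomena of Theorems 11 and 13. This target is real analytic in $D$.

## 7. Examples

### 7.1. An optimal design of infinite topology

Chattering is not confined to problems without a solution.

**Theorem 15.** *Let $D$ be a ball or an annulus centered at $0$, and let $y^\dagger=E^{-1}(1/2)$. There is $\nu_*>0$ such that (1)-(2) has no solution for $0<\nu<\nu_*$ and has a unique solution for $\nu=\nu_*$. This solution is $\chi_{\Omega_1}$, and $\Omega_1$ has infinitely many components. If $D$ is an annulus, $\Omega_1$ also has infinite perimeter.*

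*Proof.* We have $U=D$, and we indicate the dependence on $\nu$ by a subscript. By the maximum principle,

$$|g_\nu-\nu|\le\tfrac12E^{-2}1. \tag{17}$$

The right-hand side is continuous on $\overline D$ and vanishes on $\partial D$. Thus $G_\nu=\emptyset$ for large $\nu$, whereas $G_\nu\ne\emptyset$ for small $\nu>0$ by Theorem 14.

Let $\nu_*$ be the infimum of the numbers $\nu>0$ with $G_\nu=\emptyset$. Then $0<\nu_*<\infty$, and $G_{\nu_*}=\emptyset$ by the first part of Theorem 14. The assertions on solvability follow from Corollary 9, and the solution is $\chi_{\Omega_1}$ by (3) and Theorem 8.

Choose $\nu_n\uparrow\nu_*$ and $x_n\in G_{\nu_n}$. By (17), the points $x_n$ stay in a compact subset of $D$, so a subsequence converges to some $x\in D$. By continuity in $L^2(D)$ and (F1), $g_{\nu_n}\to g_{\nu_*}$ in $C^3_{loc}(D)$. Hence $x\in T_{\nu_*}=J_{\nu_*}$.

By uniqueness, $g_{\nu_*}$ is radial. The junction set therefore contains the sphere of radius $|x|$, or the origin if $x=0$. Lemma 7 provides switching balls at $x$ of arbitrarily small scales $r_k$. Their points $z$ satisfy

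$$\kappa r_k\le\big||z|-|x|\big|\le2r_k.$$

We thus obtain infinitely many disjoint intervals of radii, on each of which the profile of $g_{\nu_*}$ takes both signs. An interval on which the profile is negative meets at most two of them. So $\Omega_1$ has infinitely many components.

In an annulus $x\ne0$, hence $\mathcal H^{d-1}(J_{\nu_*})>0$, and the perimeter is infinite by Theorem 11. □

### 7.2. Sharpness of the logarithm

Local configurations can be realized as follows. Let $B_*\Subset D$ be a small ball, which we center at $0$, and let $\phi\in W^{4,\infty}_{loc}(\mathbb R^d)$. Take $\eta\in C_c^\infty(D)$ equal to $1$ in $B_*$, and set $g=\eta\phi+(1-\eta)\nu$. Choose $u^*\in L^\infty(D,[0,1])$ satisfying (3), and put

$$y^\dagger=E^{-1}u^*+\Delta g.$$

Then $g=g_{u^*}$, so $u^*$ is the relaxed solution. In $B_*$ we have $f=u^*-\Delta^2\phi$.

The switching function of Fuller's problem [10, 19] provides a function $\Phi\in C^3(\mathbb R)$ with $\Phi=0$ on $(-\infty,0]$ and $\Phi''''=-\frac12\operatorname{sign}\Phi$, whose positive zeros form a geometric sequence accumulating at $0$. Take $\phi(x)=\Phi(x_1)$, and $u^*=1/2$ in $[g=0]$. Then $f=1/2$ in $B_*$.

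Let $v_\rho$ equal $1/2$ in $B_*\cap[0<x_1<\rho]$ and $u^*$ elsewhere. For small $\rho$, (4) and a count of the switching planes give

$$j(v_\rho)-j(u^*)\le C\rho,\qquad|Dv_\rho|(B_*)+\operatorname{Per}([v_\rho>1/2],B_*)\le C\log\frac1\rho.$$

The order of the lower bounds (16) is therefore optimal.

### 7.3. Junctions at a saturated gray level

In the same construction, take $\phi(x)=-\max(x_1,0)^5/120$, and $u^*=\min(1,1+x_1)$ in $B_*$. Then $f=1+x_1$ in $B_*$. The gray and black phases meet along the hyperplane $[x_1=0]$, where $f=1$, and there is no chattering. Hence the strict inequalities in (6) cannot be dropped.

### 7.4. Concluding remarks

For targets with a continuous Laplacian, the only obstruction to the existence of an optimal design is an open gray region. This obstruction is stable. Wherever its boundary is not saturated, it is accompanied by infinitely many alternations of the black and white phases. A method based on finitely many smooth interfaces cannot represent such a solution exactly. The perimeter of the regularized designs of [2] then diverges as $\varepsilon\to0$, and this reflects the problem rather than the algorithm.

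The topological assertion of Theorem 11 is local and two-dimensional. It does not exclude that the infinitely many pieces seen in a small disc are joined elsewhere, for instance in spirals. We also leave open whether the junction set can have Hausdorff dimension larger than $d-1$; the known flatness theory [1] and the survey [7] concern other fourth order problems.

## References

[1] G. Aleksanyan. Regularity of the free boundary in the biharmonic obstacle problem. arXiv:1603.06819, 2016.

[2] S. Amstutz. A semismooth Newton method for topology optimization. *Nonlinear Anal.*, 73:1585–1595, 2010.

[3] L. D. Berkovitz and H. Pollard. A non-classical variational problem arising from an optimal filter problem. *Arch. Rational Mech. Anal.*, 26:281–304, 1967.

[4] F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Comm. Partial Differential Equations*, 9:271–312, 1984.

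[5] G. Buttazzo, J. Casado-Díaz, and F. Maestre. Optimal sources for elliptic PDEs. arXiv:2509.01521, 2025.

[6] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat. Regularization of chattering phenomena via bounded variation control. arXiv:1303.5796, 2013.

[7] D. Danielli and A. Haj Ali. A survey on obstacle-type problems for fourth order elliptic operators. arXiv:2211.09311, 2022.

[8] C. Christof. A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768, 2025.

[9] A. Domínguez Corella and G. Wachsmuth. Stability and genericity of bang-bang controls in affine problems. *SIAM J. Control Optim.*, 62, 2024.

[10] A. T. Fuller. Study of an optimum non-linear control system. *J. Electronics Control*, 15:63–71, 1963.

[11] H. J. Kelley, R. E. Kopp, and H. G. Moyer. Singular extremals. In G. Leitmann, editor, *Topics in Optimization*, pages 63–101. Academic Press, 1967.

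[12] I. Kupka. The ubiquity of Fuller's phenomenon. In H. J. Sussmann, editor, *Nonlinear Controllability and Optimal Control*. Dekker, 1990.

[13] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[14] J. P. McDanell and W. F. Powers. Necessary conditions for joining optimal singular and nonsingular subarcs. *SIAM J. Control*, 9:161–173, 1971.

[15] R. L. Moore. Concerning triods in the plane and the junction points of plane continua. *Proc. Natl. Acad. Sci. USA*, 14:85–88, 1928.

[16] V. H. Schulz. A Riemannian view on topology optimization. arXiv:2612.29106, 2026.

[17] H. Shahgholian, N. Uraltseva, and G. S. Weiss. The two-phase membrane problem: regularity of the free boundaries in higher dimensions. *Int. Math. Res. Not.*, 2007.

[18] D. Wachsmuth and G. Wachsmuth. Continuous differentiability of the signum function and Newton's method for bang-bang control. arXiv:2509.24829, 2025.

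[19] M. I. Zelikin and V. F. Borisov. *Theory of Chattering Control*. Birkhäuser, 1994.

[20] M. I. Zelikin and L. A. Manita. Optimal control for a Timoshenko beam. *C. R. Mécanique*, 334:292–297, 2006.
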